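# A Two-Point Proof of the Local Asymptotic Minmax Theorem for Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hirano and Porter's local asymptotic minmax theorem for treatment assignment, under testing loss and under regret. The model is locally asymptotically normal with nonsingular information, and the welfare contrast vanishes with nonzero gradient at the point of localization. One elementary inequality gives both lower bounds, for arbitrary sequences of rules. The same inequality shows that plug-in rules based on a regular efficient estimator attain the bounds uniformly on bounded sets of local parameters. We correct two misprints in the working-paper statement, and show by example that attainment can fail on unbounded sets.

## 1 Introduction

A planner who uses data to choose between two treatments will sometimes choose the worse one. Manski (2004) proposed ranking decision rules by their worst-case regret. Exact solutions are scarce, and Hirano and Porter (2009) developed a large-sample theory. Our subject is the main result, Theorem 1, of an early working-paper version of their article, which we call HP. For regular parametric models, the theorem bounds maximum risk from below under two loss functions, and identifies plug-in rules that attain the bounds.

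The proof in HP has four stages. The asymptotic representation theorem matches each convergent sequence of rules with a rule in a Gaussian experiment. A complete class theorem, built on Karlin and Rubin (1956) and on uniformly most powerful tests, reduces the Gaussian problem to cutoff rules. The best cutoff is found for each loss. Finally, the Gaussian bound is transferred back to the original models. The published version also works through the limit experiment, as do recent extensions such as Montiel Olea, Qiu, and Stoye (2026).

We replace these stages with the inequality

$$
(1-\delta)u+\delta w\ \ge\ \min(u,w),\qquad 0\le\delta\le1,
$$

applied to two likelihood ratios. The decision rule disappears before any limit is taken, so there is nothing to represent and no class of rules to search. Two parameter values on opposite sides of the decision boundary give both lower bounds. Two values that merge give the uniformity needed for attainment. The only asymptotic tools are Slutsky's lemma, the continuous mapping theorem, and the delta method. We do not need contiguity, Le Cam's third lemma, or HP's assumption that the rules have limit distributions.

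The ingredients are old. The inequality is the core of the Neyman–Pearson lemma and of the two-point method of Le Cam (1973). Merhav (2024) uses its local Gaussian limit to bound estimation risk. Reduction to a least favorable direction goes back to Stein (1956), and Choi, Hall, and Schick (1996) use it for one-sided tests. Closest to our argument are the two-point least favorable priors used for treatment choice by Stoye (2009) with binary outcomes, by Kitagawa, Lee, and Qiu (2022) with Gaussian data and nonlinear regret, and by Adusumilli (2022) in a local asymptotic analysis of adaptive experiments. Kato (2024) bounds two-armed regret by a change of measure. Our contribution is to derive the whole of HP's theorem, for both losses and including attainment, from a single two-point bound proved in a few lines.

Section 2 defines the losses, and Section 3 gives the assumptions and the two-point bound. Section 4 states the theorem and compares it with the printed statement in HP. Section 5 records a semiparametric version, and Section 6 concludes. Proofs are in the Appendix.

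## 2 The Treatment Assignment Problem

As in HP, the covariate value is held fixed, and we drop it from the notation. The data $Z_n$ have law $P^n_\theta$, with $\theta\in\Theta$. A known measurable function $g(\theta)$ gives the welfare gain from treatment. A rule is a measurable function $\delta_n(Z_n)\in[0,1]$, the probability of treating.

We keep HP's labels for the two losses in their theorem. The first charges fixed penalties $K_0,K_1>0$ for the two kinds of mistake, and the second is regret.

**Loss A:**

$$
L^A(\delta,\theta)=K_0(1-\delta)\,1(g(\theta)>0)+K_1\delta\,1(g(\theta)\le0).
$$

**Loss C:**

$$
L^C(\delta,\theta)=g(\theta)\,[1(g(\theta)>0)-\delta].
$$

## 3 Regular Parametric Models

### 3.1 Local Parameters and Risk

Fix $\theta_0\in\Theta$. Write $P_{n,h}$ and $E_{n,h}$ for probability and expectation under $\theta_0+h/\sqrt n$, and $\rightsquigarrow$ for convergence in distribution. Let $\Lambda_n(h)$ be the density, with respect to $P_{n,0}$, of the absolutely continuous part of $P_{n,h}$. Thus

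$$
E_{n,h}f\ \ge\ E_{n,0}[f\Lambda_n(h)]\qquad\text{for all measurable } f\ge0. \tag{1}
$$

The following assumptions are those of HP, who impose $\dot g\ne0$ at the start of their Section 4. The third is needed only for attainment.

**Assumption 1.** The set $\Theta\subset\mathbb R^k$ is open, $g(\theta_0)=0$, and $g$ is differentiable at $\theta_0$ with gradient $\dot g\neq0$.

**Assumption 2.** There are a positive definite matrix $I$ and statistics $\Delta_n$ such that, under $P_{n,0}$, we have $\Delta_n\rightsquigarrow N(0,I)$ and

$$
\log\Lambda_n(h_n)=h'\Delta_n-\tfrac12h'Ih+o_P(1)\qquad\text{whenever }h_n\to h.
$$

**Assumption 3.** The estimator $\hat\theta_n$ satisfies $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(h,I^{-1})$ under $P_{n,h}$, for each fixed $h$.

Suprema over $h$ are restricted to values with $\theta_0+h/\sqrt n\in\Theta$. On a bounded set this is no restriction once $n$ is large.

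Define

$$
\sigma=\sqrt{\dot g'I^{-1}\dot g},\qquad s_n(h)=\frac{\sqrt n\,g(\theta_0+h/\sqrt n)}{\sigma}.
$$

By Assumption 1,

$$
s_n(h)\to\dot g'h/\sigma\qquad\text{uniformly on bounded sets.} \tag{2}
$$

Let $R_n^A(\delta_n,h)$ be the risk under Loss A at $\theta_0+h/\sqrt n$, and let $R_n^C(\delta_n,h)$ be $\sqrt n$ times the risk under Loss C. Each is a multiple of the probability of a wrong assignment:

$$
\begin{array}{c|cc}
 & s_n(h)>0 & s_n(h)\le0\\ \hline
R_n^A(\delta_n,h) & K_0\,E_{n,h}(1-\delta_n) & K_1\,E_{n,h}\delta_n\\
R_n^C(\delta_n,h) & \sigma|s_n(h)|\,E_{n,h}(1-\delta_n) & \sigma|s_n(h)|\,E_{n,h}\delta_n
\end{array} \tag{3}
$$

### 3.2 A Two-Point Bound

The next result is Le Cam's classical testing bound in local asymptotic form. It limits how differently a rule can behave at two nearby parameter values. Here $\Phi$ is the standard normal distribution function.

**Proposition 1.** *Let Assumption 2 hold, let $a_n\to a$ and $b_n\to b$ in $\mathbb R^k$, and put $d=\sqrt{(a-b)'I(a-b)}$. Every sequence of rules satisfies*

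$$
\liminf_{n\to\infty}\big\{E_{n,a_n}(1-\delta_n)+E_{n,b_n}\delta_n\big\}\ \ge\ 2\Phi(-d/2).
$$

The proof is in the Appendix.

## 4 Asymptotic Minmax Rules

Let $\tau^*\approx0.752$ maximize $t\Phi(-t)$ over $t>0$, and set

$$
V^A=\frac{K_0K_1}{K_0+K_1},\qquad V^C=\sigma\tau^*\Phi(-\tau^*),\qquad q=\Phi^{-1}\!\left(\frac{K_1}{K_0+K_1}\right).
$$

This choice of $q$ gives $K_0\Phi(q)=K_1\Phi(-q)=V^A$. The plug-in rules are

$$
\delta_n^A=1\big(\sqrt n\,g(\hat\theta_n)>\sigma q\big),\qquad \delta_n^C=1\big(g(\hat\theta_n)>0\big).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $j\in\{A,C\}$.*

*(i) Every sequence of rules satisfies*

$$
\liminf_{n\to\infty}\,\sup_{h\in\mathbb R^k}R_n^j(\delta_n,h)\ \ge\ \sup_J\,\liminf_{n\to\infty}\,\max_{h\in J}R_n^j(\delta_n,h)\ \ge\ V^j,
$$

*where $J$ ranges over the finite subsets of $\mathbb R^k$.*

*(ii) If Assumption 3 also holds, the plug-in rule attains the bound: for every bounded $B\subset\mathbb R^k$,*

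$$
\limsup_{n\to\infty}\,\sup_{h\in B}R_n^j(\delta_n^j,h)\ \le\ V^j .
$$

The proof is in the Appendix.

Together, the two parts show that $\delta_n^j$ minimizes the middle expression in (i), with value exactly $V^j$. This is the criterion used in Hirano and Porter (2009). The same conclusion holds with bounded sets in place of finite ones.

Our statement corrects two misprints in HP. Their regret constant is printed with $\Phi(\tau^*)$ in place of $\Phi(-\tau^*)$, and their rule for Loss A is printed without the factor $\sqrt n$. Both corrections are necessary.

**Example 1.** Take $\Theta=\mathbb R$, $Z_n\sim N(\theta,1/n)$, $\hat\theta_n=Z_n$, $g(\theta)=\theta$, and $\theta_0=0$, so that $\sigma=1$. Then $R_n^C(\delta_n^C,h)=|h|\Phi(-|h|)$. Its maximum is about $0.170$, so $\tau^*\Phi(\tau^*)\approx0.582$ is not a lower bound. If $K_1>K_0$, then $q>0$, and the unscaled rule $1(Z_n>q)$ treats with probability tending to zero at each fixed $h$. Its risk under Loss A tends to $K_0>V^A$ at every $h>0$.

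HP also say that the bounds are attained, without specifying the uniformity in $h$. Part (ii) gives uniformity on every bounded set. The next two examples show that their assumptions imply it neither on all of $\mathbb R^k$ nor on any prescribed sequence of balls with radii tending to infinity.

**Example 2.** In Example 1, change the contrast to $g(\theta)=\theta-\theta^3$. At $\theta_0=0$ we still have $\sigma=1$. However, a supremum over all $h$ is a supremum over all $\theta$, and $g$ has another zero at $\theta=1$, with slope $-2$. By part (i) applied at that point, every sequence of rules has $\liminf_n\sup_hR_n^C\ge2V^C$. Likewise, if $K_1>K_0$, the risk of $\delta_n^A$ at $\theta=1$ tends to $K_1\Phi(-q/2)>V^A$.

**Example 3.** Let $M_n\to\infty$. In Example 1, change the estimator to $\hat\theta_n=Z_n$ when $\sqrt n|Z_n|\le M_n/2$, and $\hat\theta_n=-Z_n$ otherwise. Assumption 3 still holds. At $h=M_n$, both plug-in rules treat with probability tending to zero, so $R_n^A\to K_0$ and $R_n^C\to\infty$.

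## 5 Regular Semiparametric Models

The lower bound uses only one line through the local parameter space, so the dimension of that space plays no role. Let $h$ now range over a real inner product space $H$, and let $g_n(h)$ be the welfare contrast under $P_{n,h}$.

**Assumption 4.** There are random linear maps $\Delta_n:H\to\mathbb R$ such that, for each fixed $h$ and under $P_{n,0}$,

$$
\log\Lambda_n(h)=\Delta_n(h)-\tfrac12\|h\|^2+o_P(1),\qquad \Delta_n(h)\rightsquigarrow N(0,\|h\|^2).
$$

Also $\sqrt n\,g_n(h)\to\dot g(h)$ for each $h$, where $\dot g$ is a linear functional with norm $\sigma\in(0,\infty)$.

Put $s_n(h)=\sqrt n\,g_n(h)/\sigma$. Define the risks by (3), and $V^A$, $V^C$, and $q$ as before.

**Theorem 2.** *Under Assumption 4, Theorem 1(i) holds with $H$ in place of $\mathbb R^k$. Suppose also that statistics $T_n$ satisfy $T_n\rightsquigarrow N(\dot g(h)/\sigma,1)$ under $P_{n,h}$ for each $h$. Then the inequality in Theorem 1(ii) holds for every finite $B\subset H$, with $\delta_n^A=1(T_n>q)$ and $\delta_n^C=1(T_n>0)$.*

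The proof is in the Appendix.

## 6 Conclusion

In the regular models considered here, pairs of alternatives determine the local minmax risk. For regret, the hardest pair has treatment effects $\tau^*$ standard errors on either side of zero. For testing loss, the hardest pairs approach zero. The limit-experiment analysis of Hirano and Porter yields further results that we do not recover, such as a complete class of Gaussian rules, but their minmax theorem for these two losses can be proved without it.

## 7 Appendix: Proofs

**Proof of Proposition 1.** Let $W_n=\min\{\Lambda_n(a_n),\Lambda_n(b_n)\}$. By (1),

$$
E_{n,a_n}(1-\delta_n)+E_{n,b_n}\delta_n\ \ge\ E_{n,0}\big[(1-\delta_n)\Lambda_n(a_n)+\delta_n\Lambda_n(b_n)\big]\ \ge\ E_{n,0}W_n .
$$

Let $U$ be standard normal on $\mathbb R^k$, with density $\varphi$. Assumption 2 and the continuous mapping theorem give, under $P_{n,0}$,

$$
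W_n\rightsquigarrow W=\min_{h\in\{a,b\}}\exp\big(h'I^{1/2}U-\tfrac12h'Ih\big).
$$

Since $W_n\ge0$, for each $m>0$ we have $E_{n,0}W_n\ge E_{n,0}\min(W_n,m)\to E\min(W,m)$. Letting $m\to\infty$ and completing the square,

$$
\liminf_n E_{n,0}W_n\ \ge\ EW=\int\min\big\{\varphi(u-I^{1/2}a),\ \varphi(u-I^{1/2}b)\big\}\,du .
$$

If $d=0$, the integral is $1$. Otherwise the two densities have centers a distance $d$ apart. Each is the smaller one on the far side of the hyperplane bisecting the centers, where it has mass $\Phi(-d/2)$. In both cases the integral equals $2\Phi(-d/2)$. $\square$

**Proof of Theorem 1.**

(i) The first inequality is immediate. For the second, put $v=I^{-1}\dot g/\sigma$, so that $v'Iv=1$ and $\dot g'v=\sigma$. Fix $t>0$, and let $r_n^j$ be the larger of $R_n^j(\delta_n,tv)$ and $R_n^j(\delta_n,-tv)$. By (2), $s_n(\pm tv)\to\pm t$. Hence, for large $n$, (3) shows that $E_{n,tv}(1-\delta_n)+E_{n,-tv}\delta_n$ is at most each of

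$$
\left(\frac1{K_0}+\frac1{K_1}\right)r_n^A
\qquad\text{and}\qquad
\left(\frac1{|s_n(tv)|}+\frac1{|s_n(-tv)|}\right)\frac{r_n^C}{\sigma}.
$$

Proposition 1, with $d=2t$, therefore gives

$$
\liminf_n r_n^A\ \ge\ 2\Phi(-t)\,V^A,\qquad \liminf_n r_n^C\ \ge\ \sigma t\,\Phi(-t). \tag{4}
$$

Let $t\downarrow0$ in the first inequality, and take $t=\tau^*$ in the second.

(ii) Fix $c\in\mathbb R$ and let $\delta_n=1(\sqrt n\,g(\hat\theta_n)/\sigma>c)$. For each fixed $h$, Assumption 3 and the delta method give

$$
E_{n,h}\delta_n\to\Phi(\dot g'h/\sigma-c).
$$

If $h_n\to h$, apply Proposition 1 to the pairs $(h_n,h)$ and $(h,h_n)$. Both have $d=0$, and together they give $E_{n,h_n}\delta_n-E_{n,h}\delta_n\to0$. With (2), this shows that $E_{n,h_n}\delta_n-\Phi(s_n(h_n)-c)\to0$ along every convergent sequence $h_n$. Every sequence in $B$ has a convergent subsequence, whose missing indices can be filled with its limit. It follows that

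$$
E_{n,h}\delta_n=\Phi(s_n(h)-c)+o(1)\qquad\text{uniformly in }h\in B. \tag{5}
$$

Now substitute (5) into (3). With $c=q$, uniformly on $B$,

$$
R_n^A(\delta_n^A,h)=o(1)+
\begin{cases}
K_0\,\Phi(q-s_n(h)) & \text{if } s_n(h)>0,\\
K_1\,\Phi(s_n(h)-q) & \text{if } s_n(h)\le0 .
\end{cases}
$$

The two cases are at most $K_0\Phi(q)=V^A$ and $K_1\Phi(-q)=V^A$, respectively. With $c=0$, since (2) bounds $s_n$ on $B$ for large $n$,

$$
R_n^C(\delta_n^C,h)=\sigma|s_n(h)|\,\Phi(-|s_n(h)|)+o(1)\ \le\ V^C+o(1),
$$

again uniformly on $B$. $\square$

**Proof of Theorem 2.** Take a unit vector $v$ with $\rho=\dot g(v)>0$. Along constant sequences, the submodel $\{tv:t\in\mathbb R\}$ satisfies Assumption 2 with $k=1$ and $I=1$. When $a_n$ and $b_n$ are constant, the proof of Proposition 1 uses nothing more. Since $s_n(\pm tv)\to\pm t\rho/\sigma$, the argument for Theorem 1(i) gives (4) with $\rho$ in place of $\sigma$. The supremum of $\rho$ over unit vectors is $\sigma$, and the lower bounds follow.

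For $\delta_n=1(T_n>c)$, the assumed limit law gives (5) at each fixed $h$, and hence on each finite $B$. Substitution into (3), as above, completes the proof. $\square$

## References

Adusumilli, K. (2022): "Neyman Allocation Is Minimax Optimal for Best Arm Identification with Two Arms," arXiv:2204.05527.

Choi, S., W. J. Hall, and A. Schick (1996): "Asymptotically Uniformly Most Powerful Tests in Parametric and Semiparametric Models," *Annals of Statistics*, 24, 841–861.

Hirano, K., and J. R. Porter (HP): "Asymptotics for Statistical Treatment Rules," early working-paper version of the next entry.

Hirano, K., and J. R. Porter (2009): "Asymptotics for Statistical Treatment Rules," *Econometrica*, 77, 1683–1701, with online supplement.

Karlin, S., and H. Rubin (1956): "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio," *Annals of Mathematical Statistics*, 27, 272–299.

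Kato, M. (2024): "Minimax Optimal Simple Regret in Two-Armed Best-Arm Identification," arXiv:2412.17753.

Kitagawa, T., S. Lee, and C. Qiu (2022): "Treatment Choice with Nonlinear Regret," arXiv:2205.08586.

Le Cam, L. (1973): "Convergence of Estimates under Dimensionality Restrictions," *Annals of Statistics*, 1, 38–53.

Manski, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72, 1221–1246.

Merhav, N. (2024): "Two New Families of Local Asymptotically Minimax Lower Bounds in Parameter Estimation," arXiv:2409.12491.

Montiel Olea, J. L., C. Qiu, and J. Stoye (2026): "Local Asymptotics for Treatment Choice with Partial Identification," arXiv:2608.09027.

Stein, C. (1956): "Efficient Nonparametric Testing and Estimation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 187–195.

Stoye, J. (2009): "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151, 70–81.
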